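# Coded Cooperative Data Exchange for Secret Keys on Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ clients who hold overlapping sets of independent messages and generate perfectly secret keys by public broadcast, without knowing how many keys will be needed. Courtade and Halford found an optimal linear protocol for each prescribed number of keys. We determine how closely a single protocol can follow these optima in the worst case.

Suppose that, for every $\tau$, the protocol must produce $\tau/\beta$ keys within $\alpha$ times the optimal number of transmissions for $\tau$ keys. For $\beta=1$, the best $\alpha$ is $\Theta(n^2)$. If packets may be split, the best $\alpha$ for each fixed $\beta>1$ is $\Theta(n^{1/\lfloor\beta\rfloor})$, and the best $\beta$ for $\alpha=1$ is $(1+o(1))\ln n/\ln\ln n$. The lower bounds hold for all deterministic zero-error protocols, including nonlinear and interactive ones. The upper bounds are attained by linear protocols over any field with more than $n$ elements.

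## I. Introduction

This paper studies secret key (SK) generation by cooperative data exchange when keys are requested one after another. We ask whether one protocol can be economical no matter when the requests stop.

Csiszár and Narayan [2] determined the largest SK rate for a group of terminals by relating it to communication for omniscience. The one-shot version of the omniscience problem is the coded cooperative data exchange problem of El Rouayheb *et al.* [3], which Courtade and Wesel [4] applied to SK generation. In that model, Courtade and Halford [1] determined the least number $\mathsf S_{\rm L}^{(\tau)}$ of linear transmissions that generate $\tau$ keys. They also showed that splitting packets can do better.

The optimal tradeoff for unrestricted protocols is now known in the asymptotic setting. Chan *et al.* [5] found it when each message has two holders, and Chan [6] expressed it as a linear program for every network. One-shot linear protocols for more general sources were studied in [7].

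These works choose the protocol after the number of keys is fixed. The natural strengthening would be a single protocol whose prefixes are optimal for all $\tau$. Such a protocol exists when each message has two holders, since edge-disjoint spanning trees can be used one at a time, at the optimal price of $n-2$ transmissions per key (see [1, Example 2] and [5, Theorem 4.4]). In general there is an obstacle. Transmissions cannot be withdrawn, and a cheap first key may consume secrecy that later keys require.

Our question is an analog of successive refinement in source coding [8] and of incremental optimization [12]. It differs from successive omniscience [9], [10], in which the group of clients grows, and from incremental key agreement [11], in which the source changes. Here the clients and messages are fixed, and only the demand grows. We know of no earlier lower bound for this problem.

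### Our Contributions

We determine how far the results of [1] and [6] can be strengthened in this direction. Suppose that a $1/\beta$ fraction of any feasible demand must be met within $\alpha$ times its optimal cost. Over networks with at most $n$ clients, the best guarantees are as follows.

| Loss $\beta$ in keys | Overhead $\alpha$ in transmissions |
|---|---|
| $\beta=1$ | $\Theta(n^2)$ |
| fixed $\beta\in(1,2)$ | $\Theta(n)$ |
| fixed $\beta\in[k,k+1)$, integer $k\ge2$ | $\Theta(n^{1/k})$ |
| $(1+o(1))\ln n/\ln\ln n$ | $1$ |

For example, delivering 99% of the keys and delivering 51% both cost a factor of order $n$, whereas delivering 50% costs a factor of order $\sqrt n$.

As in [1], protocols are deterministic, decoding is error-free, secrecy is perfect, and the field has more than $n$ elements. The first row holds with or without packet splitting. The protocols for the other rows split packets. The lower bounds compare arbitrary protocols with $\mathsf S_{\rm L}^{(\tau)}$, and the upper bounds compare linear protocols with the smaller optimum of [6], so the table holds for either benchmark.

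Section II defines the model. Section III treats $\beta=1$, Section IV treats $\beta>1$, and Section V concludes.

## II. System Model and Preliminaries

We write $[m]=\{1,\dots,m\}$. We will use the standard fact that, for independent $Y_1,\dots,Y_p$ and any $Z$,
$$\sum_{c=1}^p I(Y_c;Z)\le I(Y_1,\dots,Y_p;Z).\tag{1}$$

### A. System Model

A network consists of clients $c_1,\dots,c_n$, where $n\ge2$, and sets $\mathcal I_1,\dots,\mathcal I_n$ with union $[m]$. Client $c_j$ holds the messages $X_e$ with $e\in\mathcal I_j$. The messages are independent and uniform on $\mathbb F^\ell$, where $\mathbb F$ is a finite field with $|\mathbb F|>n$.

We call an element of $\mathbb F$ a *symbol*, and $\ell$ symbols a *packet*. Lengths and entropies are measured in packets. The model of [1] has $\ell=1$, and larger $\ell$ corresponds to packet splitting.

A protocol has a fixed finite sequence of speakers. Each in turn broadcasts one symbol, which may be any function of its messages and the earlier transmissions. We write $\mathbf T$ for the complete transcript. The protocol is *linear* if each transmission is a linear form in the speaker's own symbols.

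A protocol achieves *omniscience* if every client can recover every message. It *generates $\tau$ SKs* if all clients can compute a common random variable that is uniform on $\mathbb F^{\ell\tau}$ and independent of $\mathbf T$.

### B. Protocols for a Known Number of Keys

For $\mathcal S\subseteq[n]$, let $\mathcal E(\mathcal S)$ index the messages all of whose holders lie in $\mathcal S$. Let $\mathsf M^\star$ be the minimum of $\sum_j a_j$ over nonnegative integers with $\sum_{j\in\mathcal S}a_j\ge|\mathcal E(\mathcal S)|$ for all $\mathcal S\subsetneq[n]$. Put $N=m-\mathsf M^\star$. Let $\mathsf S_{\rm L}^{(\tau)}$ be the least length of a linear protocol with $\ell=1$ that generates $\tau$ SKs.

**Theorem 1** ([1, Theorems 1, 6 and 7]; see also [4]). *Let $\ell=1$.*

1. *Some linear protocol achieves omniscience with $\mathsf M^\star$ transmissions.*
2. *It is possible to generate $\tau\ge 1$ SKs if and only if $\tau\le N$.*
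3. *For $\tau\in[N]$, there is a set of $\mathsf S_{\rm L}^{(\tau)}+\tau$ messages such that deleting all other messages leaves a network with $\mathsf M^\star=\mathsf S_{\rm L}^{(\tau)}$.*

We call the integers $\tau\in[N]$ *demands*. Let $\mathsf R(\tau)$ be the value of the linear program
$$
\begin{aligned}
\text{minimize: }&\ \textstyle\sum_j a_j\\
\text{subject to: }&\ \textstyle\sum_{j\in\mathcal S}a_j\ge\sum_{e\in\mathcal E(\mathcal S)}x_e\quad\text{for all }\mathcal S\subsetneq[n],\\
&\ \textstyle\sum_e x_e-\sum_j a_j\ge\tau,\qquad 0\le x_e\le1,\qquad a_j\ge0.
\end{aligned}\tag{2}
$$
We call the first family of inequalities the *cut constraints*. Taking $x$ to be the indicator of the set in Theorem 1(3) gives $\mathsf R(\tau)\le\mathsf S_{\rm L}^{(\tau)}$.

Chan [6, Corollary 2] proved that $\mathsf R(\tau)$ is the least discussion rate at which any protocol attains key rate $\tau$. This explains our benchmark, but our proofs do not depend on it.

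### C. On-Demand Protocols Defined

**Definition 1.** An *on-demand protocol* is a protocol together with a finite sequence $\mathbf K$ of key symbols. The sequence is a function of the messages, is uniformly distributed, and is independent of $\mathbf T$.

For $t\ge0$, let $\kappa(t)$ be the length in packets of the longest prefix of $\mathbf K$ that every client can compute from its messages and the first $\lfloor\ell t\rfloor$ transmissions. If there are fewer transmissions, or if $t=\infty$, all of them are used.

Thus a key that has already been delivered must stay secret when the protocol continues.

**Definition 2.** An on-demand protocol is *$(\alpha,\beta)$-competitive* if
$$\kappa\big(\alpha\,\mathsf R(\tau)\big)\ge\tau/\beta\qquad\text{for all }\tau\in[N].$$
It is *weakly $(\alpha,\beta)$-competitive* if this holds with $\mathsf S_{\rm L}^{(\tau)}$ in place of $\mathsf R(\tau)$.

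Every competitive protocol is weakly competitive. Our constructions are competitive, and our lower bounds apply to weakly competitive protocols.

## III. Generating Every Key on Demand

We first allow no loss of keys. The following two results show that the worst-case overhead is quadratic in $n$.

**Theorem 2.** *For every $n\ge8$, there are a network with $n$ clients and a demand $\tau$ with $\mathsf S_{\rm L}^{(\tau)}\le1$ for which the following holds. For every $\ell$, if an on-demand protocol has $\kappa(\infty)\ge N$ and $\kappa(t)\ge\tau$, then*
$$t\ge(n-7)^2/16.$$
*In particular, every weakly $(\alpha,1)$-competitive protocol for this network has $\alpha\ge(n-7)^2/16$.*

**Theorem 3.** *Every network with $n$ clients has an $(n(n-1),1)$-competitive linear protocol with $\ell=1$.*

### A. Proof of Theorem 2

Both of our lower bounds use the following lemma, which is in the spirit of [5, Theorem 4.1]. It says that a short transcript cannot exploit the private messages of many clients.

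**Lemma 1.** *Let $U,Y_1,\dots,Y_p$ be independent, with $p\ge2$, and let $U_1,\dots,U_p$ be functions of $U$. Suppose that $K$ is a function of $(U_c,Y_c,T)$ for every $c\in[p]$. Then*
$$\frac1p\sum_{c=1}^pH(K\mid U_c,T)\le\frac{H(T)}{p-1}.$$

*Proof.* Let $d$ denote the left side. We have
$$H(K\mid U_c,T)=I(Y_c;K\mid U_c,T)\le I(Y_c;K,T,U).$$
Summing over $c$, and using (1) and the independence of $U$ from the $Y_c$, we obtain
$$pd\le I(Y_1,\dots,Y_p;K,T\mid U)\le H(T)+H(K\mid U,T)\le H(T)+d.\qquad\blacksquare$$

We now construct the network. Fix integers $r,w\ge2$. The messages are divided into the following disjoint groups:

- $P=(P_1,\dots,P_w)$ and $V=(V_1,\dots,V_w)$;
- $Y^i=(Y^i_1,\dots,Y^i_w)$ for $i\in[r]$, which together form $Y$;
- $B^i$ for $i\in[r]$, each consisting of $rw$ messages.

There are $2r+w+2$ clients. In the table, a minus sign denotes omission.

| Client | Messages held |
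|---|---|
| hub | $P,\ V,\ B^1,\dots,B^r$ |
| relay $i\in[r]$ | $P,\ Y^i,\ B^i$ |
| receiver $j\in[w]$ | $P-P_j,\ Y,\ V_j$ |
| guard $i\in[r]$ | $P,\ Y-Y^i,\ V$ |
| guard $0$ | $P,\ Y$ |

Every client holds all but at most one message of $P$. The single transmission $P_1+\dots+P_w$ therefore generates the keys $P_1,\dots,P_{w-1}$. Hence
$$\mathsf S_{\rm L}^{(w-1)}\le1.\tag{3}$$

The network can also generate the $(r+1)w$ keys $(P,Y)$. Relay $i$ sends $Y^i$ to the hub, using $w$ messages of $B^i$ as one-time pads. The hub returns $Y-Y^i$, using the rest of $B^i$. Finally, the hub broadcasts
$$P_j+V_j+Y^1_j+\dots+Y^r_j\qquad(j\in[w]).$$
Every client can then compute $(P,Y)$. Each transmission is masked by its own message from $V$ or from some $B^i$, so $(P,Y)$ is secret. Hence $N\ge(r+1)w$.

The guards are there to rule out shortcuts. Informally, any relation that is revealed among $P$, $V$ and $Y$ must involve every $Y^i$, so all $r$ relays must help to form it. Each receiver needs a relation of its own.

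*Proof of Theorem 2.* Consider an on-demand protocol with $\kappa(\infty)\ge(r+1)w$ and $\kappa(t)\ge w-1$. Let $T$ consist of the first $\lfloor\ell t\rfloor$ transmissions, and let $K$ consist of the first $w-1$ packets of key. Then $H(T)\le t$ and $H(K\mid T)=w-1$.

First, let $Z$ be the messages of a receiver or of a guard. There are exactly $(r+1)w$ of them. This client eventually computes $(r+1)w$ packets that are independent of $\mathbf T$, so $H(Z\mid\mathbf T)\ge(r+1)w=H(Z)$. Therefore
$$Z\text{ is independent of }\mathbf T.\tag{4}$$
If this client makes the $h$th transmission $T_h$, then
$$H(T_h\mid T_1,\dots,T_{h-1})=H(T_h\mid T_1,\dots,T_{h-1},Z)=0.\tag{5}$$

Next, put $Q=(P,V,Y)$. Let $t_i$ be the number of packets that relay $i$ sends within $T$, and let $O_i$ consist of all messages outside $Y^i$. We have
$$I(Q;T)=I(Y^i;T\mid Q-Y^i)\le I(Y^i;T\mid O_i)\le H(T\mid O_i)\le t_i.$$
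The steps are justified as follows.

- The equality is (4) for guard $i$.
- The first inequality holds because $O_i$ contains $Q-Y^i$ and is independent of $Y^i$.
- For the last inequality, expand $H(T\mid O_i)$ by the chain rule. The hub and the other relays hold only messages in $O_i$, so their transmissions contribute nothing. By (5), neither do those of the receivers and guards.

Summing over $i$ gives
$$I(Q;T)\le t/r.\tag{6}$$

We now bound $I(Q;T)$ from below:
$$
\begin{aligned}
I(P;K\mid T)&\le\sum_j I(P_j;K,T\mid P_1,\dots,P_{j-1})\\
&\le\sum_j I(P_j;K,T,P-P_j,Y)\\
&\overset{(a)}=\sum_j I(P_j;K\mid T,P-P_j,Y)\\
&\overset{(b)}\le\sum_j I(P_j;V_j\mid T,P-P_j,Y)\\
&\le\sum_j I(V_j;T,P,Y)\\
&\overset{(c)}\le I(V;T\mid P,Y)\ \le\ I(Q;T).
\end{aligned}\tag{7}
$$
In this chain,

- (a) holds because $P_j$ is independent of $(T,P-P_j,Y)$, by (4) for guard $0$;
- (b) holds because receiver $j$ computes $K$ from $(T,P-P_j,Y,V_j)$;
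- (c) follows from (1) and the independence of $V$ from $(P,Y)$.

Finally, apply Lemma 1 to the $r$ relays, with $U=U_i=P$ and private messages $(Y^i,B^i)$. This gives $H(K\mid P,T)\le t/(r-1)$. Together with (6) and (7),
$$w-1=I(P;K\mid T)+H(K\mid P,T)\le\frac tr+\frac t{r-1}.$$
Thus $t\ge(r-1)(w-1)/2$.

Choose $r=\lfloor n/4\rfloor$ and $w=n-2r-2$. Then $r-1\ge(n-7)/4$ and $w-1\ge(n-6)/2$. In view of (3), the theorem holds with $\tau=w-1$. $\blacksquare$

### B. Proof of Theorem 3

Throughout this subsection, $\ell=1$. We describe an omniscience protocol by the kernel of its transmissions.

Let $\mathcal A\subseteq[m]$, and give each $e\in\mathcal A$ a label $u_e\in\mathbb F^\sigma$, where $\sigma\ge1$. Consider the following system in unknowns $z_1,\dots,z_n\in\mathbb F^\sigma$:
$$u_e\cdot z_i=u_e\cdot z_j\qquad\text{whenever }e\in\mathcal A\cap\mathcal I_i\cap\mathcal I_j.\tag{8}$$
The labeling is *rigid* if every solution has $z_1=\dots=z_n$. Systems of this form appear in Whiteley's work on incidence structures [13].

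The *codeword* of $z\in\mathbb F^\sigma$ is $(u_e\cdot z)_{e\in\mathcal A}$, and $C$ denotes the space of codewords. A *local check* is a linear form that vanishes on $C$ and involves only messages of $\mathcal A$ held by one client.

**Lemma 2.**

1. *If a linear protocol on the messages of $\mathcal A$ achieves omniscience for them with at most $|\mathcal A|-\sigma$ transmissions, then $\mathcal A$ has a rigid labeling in $\mathbb F^\sigma$.*
2. *In a rigid labeling, the labels of each client's messages span $\mathbb F^\sigma$, and the local checks span $C^\perp$.*

*Proof.* For the first claim, the common kernel of the transmissions has dimension at least $\sigma$. Broadcast further single messages until its dimension is exactly $\sigma$. An isomorphism from $\mathbb F^\sigma$ to this kernel defines labels for which the kernel is $C$.

Given a solution of (8), define $y_e=u_e\cdot z_j$ for any holder $c_j$ of $e$. A transmission by $c_j$ takes the same value on $y$ as on the codeword of $z_j$, namely zero. Hence $y$ is the codeword of some $z$. Client $c_j$ cannot distinguish the codewords of $z$ and $z_j$, so omniscience forces $z_j=z$.

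For the second claim, suppose that $z\ne0$ is orthogonal to all labels of $c_j$. Then $z_j=z$, with $z_i=0$ for $i\neq j$, is a nonconstant solution of (8). So these labels span.

Now let $y$ be annihilated by all local checks. For each $j$, it agrees on the messages of $c_j$ with the codeword of some $z_j$. These vectors solve (8), so they are equal and $y\in C$. $\blacksquare$

We record a consequence for use in Section IV.

**Lemma 3.** *On $[N]$, the ratio $\mathsf R(\tau)/\tau$ is nondecreasing and is at most $n-2$.*

*Proof.* Monotonicity follows by scaling down a solution of (2).

By Theorem 1(1) and Lemma 2, $[m]$ has a rigid labeling in $\mathbb F^\tau$. System (8) then has rank $\tau(n-1)$. Keep that many independent equations, and let $\mathcal A$ be the set of messages that they involve. Then $|\mathcal A|\le\tau(n-1)$, and the labeling is rigid on $\mathcal A$.

By Lemma 2(2), the corresponding space $C^\perp$ has a basis of $|\mathcal A|-\tau$ local checks, and broadcasting them achieves omniscience for $\mathcal A$. Any $\tau$ forms that complete this basis are SKs. Hence $\mathsf R(\tau)\le\mathsf S_{\rm L}^{(\tau)}\le\tau(n-2)$. $\blacksquare$

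*Proof of Theorem 3.* Assume $N\ge1$. Let $\mu_e$ be the number of clients that do not hold $X_e$, and order the messages so that $\mu_1\le\dots\le\mu_m$. The keys will be $X_1,\dots,X_N$.

We first find a rigid labeling of $[m]$ in $\mathbb F^N$ for which $u_1,\dots,u_N$ are independent, using the usual polynomial argument of network coding [14]. Set $z_1=0$ in (8), and write the equations for each message by comparing one holder with the others. Each label then occurs in at most $n-1$ rows, and rigidity means that the system has full column rank.

A rigid labeling exists by Theorem 1(1) and Lemma 2. Some maximal minor is therefore a nonzero polynomial in the labels, of degree at most $n-1$ in each variable. Its product with $\det(u_1,\dots,u_N)$ is nonzero and has degree at most $n<|\mathbb F|$ in each variable. Choose labels at which this product does not vanish.

Every transmission will be a local check. Since $C$ projects bijectively onto its first $N$ coordinates, no nonzero linear form in $X_1,\dots,X_N$ belongs to $C^\perp$. The keys are therefore independent of the whole transcript.

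For $e=1,\dots,N$ in turn, we deliver $X_e$ to each client $c_j$ that lacks it. By Lemma 2(2), we can write $u_e=\sum_{f\in\mathcal I_j}b_fu_f$. The form $X_e-\sum_{f\in\mathcal I_j}b_fX_f$ lies in $C^\perp$, so it is a sum of $n$ local checks, one per client. Broadcasting these lets $c_j$ recover $X_e$. The first $\tau$ keys thus cost at most $n(\mu_1+\dots+\mu_\tau)$ transmissions.

Let $(x,a)$ be optimal in (2). Summing the cut constraints for $\mathcal S=[n]\setminus\{j\}$ over $j$ gives
$$(n-1)\mathsf R(\tau)\ge\sum_e\mu_ex_e\ge\mu_1+\dots+\mu_\tau,$$
where the last step uses $0\le x_e\le1$ and $\sum_ex_e\ge\tau$. This completes the proof. $\blacksquare$

## IV. Generating a Fraction of the Keys on Demand

We now allow some keys to be lost. Let $\alpha^\star(n,\beta)$ be the infimum of those $\alpha$ for which every network with at most $n$ clients has an $(\alpha,\beta)$-competitive protocol, for some $\ell$. Let $\beta^\star(n,\alpha)$ be the corresponding infimum over $\beta$. The following estimates hold for every choice of field with $|\mathbb F|>n$.

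**Theorem 4.** *For every fixed $\beta>1$,*
$$\alpha^\star(n,\beta)=\Theta\big(n^{1/\lfloor\beta\rfloor}\big),$$
*where the implied constants depend only on $\beta$.*

**Theorem 5.** *If $1\le\alpha=n^{o(1)}$, then*
$$\beta^\star(n,\alpha)=(1+o(1))\frac{\ln n}{\ln(\alpha\ln n)}.$$

The proofs show that both theorems remain true if only weak competitiveness is required, and also if only linear protocols are allowed.

### A. A Network with Conflicting Demands

The following example contains the idea of the lower bound.

**Example 1.** One client holds just two messages, $X_0$ and $X_1$. Many other clients each hold one of these, with equally many holding each. They also hold private pads shared with a hub that knows everything. The transmission $X_1-X_0$ generates one key. It leaves the first client with only one packet of secret information, so no second key is possible. Two keys can be generated, but at the expense of addressing the other clients through their pads.

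We repeat this conflict at many scales. Fix integers $k\ge1$ and $g,\gamma\ge2$, and put $W=g^k$. The *pool* consists of messages $X_0,\dots,X_{W-1}$. For $0\le i\le k$, divide it into consecutive *blocks of level $i$*, each containing $g^i$ messages.

The network $\mathcal N(k,g,\gamma)$ has the following clients.

- For each $i<k$, there are $n_i=W\gamma^{i+1}$ clients of level $i$, divided equally among the blocks of level $i$. Each holds its block, together with $W$ further messages that serve as its own pads.
- One client, of level $k$, holds the pool and nothing else.
- A hub holds all messages.

The number of clients is $2+W(\gamma+\dots+\gamma^k)\le3(g\gamma)^k$.

For $0\le i\le k$, the keys $X_0,\dots,X_{g^i-1}$ can be generated as follows. The hub broadcasts $X_e-X_{e\bmod g^i}$ for $g^i\le e<W$, which serves all clients of level at least $i$. It sends the keys to each client of lower level through that client's pads. Every transmission is masked by its own non-key message, so the keys are secret. Hence $N\ge W$, and for $i<k$,
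$$\mathsf S_{\rm L}^{(g^i)}\le W+g^i\sum_{j<i}n_j\le g^iW(1+\gamma+\dots+\gamma^i)\le\frac{g^i(n_i-1)}{\gamma-1}.\tag{9}$$

The next lemma shows that, for large $g$ and $\gamma$, the fractions of these $k+1$ demands that one protocol can meet add up to little more than one.

**Lemma 4.** *Consider any on-demand protocol for $\mathcal N(k,g,\gamma)$, with any $\ell$, and let $\alpha>0$. Put $\kappa_i=\kappa\big(\alpha\mathsf S_{\rm L}^{(g^i)}\big)$ for $i<k$, and $\kappa_k=\kappa(\infty)$. Then*
$$\Big(1-\frac1g\Big)\sum_{i=0}^{k-1}\frac{\kappa_i}{g^i}+\frac{\kappa_k}{g^k}\le1+\frac{k\alpha}{\gamma-1}.\tag{10}$$

*Proof.* For a block $v$, let $X_v$ denote its messages. Define
$$h_i=\frac1W\sum_{v\text{ of level }i}H(X_v\mid\mathbf T).$$
Clearly $h_0\le1$. The client of level $k$ computes $\kappa_k$ secret packets from the pool and $\mathbf T$, so $h_k\ge\kappa_k/g^k$.

Fix $i<k$. Let $T$ be the transcript up to time $\alpha\mathsf S_{\rm L}^{(g^i)}$, and let $K$ be the first $\kappa_i$ packets of key. For a block $v$ of level $i$, put $d_v=H(K\mid X_v,T)$.

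Apply Lemma 1 to the clients of level $i$, taking $U$ to be the pool, $U_c$ the client's block, and $Y_c$ its pads. By (9), the average of $d_v$ over the blocks of level $i$ is at most
$$\frac{\alpha\mathsf S_{\rm L}^{(g^i)}}{n_i-1}\le\frac{\alpha g^i}{\gamma-1}.\tag{11}$$

Since $K$ is independent of the complete transcript,
$$
\begin{aligned}
H(X_v\mid K,\mathbf T)&=H(X_v\mid\mathbf T)-\kappa_i+H(K\mid X_v,\mathbf T)\\
&\le H(X_v\mid\mathbf T)-\kappa_i+d_v.
\end{aligned}
$$
A block $b$ of level $i+1$ is the union of $g$ blocks $v$ of level $i$. Therefore
$$
\begin{aligned}
H(X_b\mid\mathbf T)&\le\kappa_i+\sum_{v\subset b}H(X_v\mid K,\mathbf T)\\
&\le\sum_{v\subset b}\big(H(X_v\mid\mathbf T)+d_v\big)-(g-1)\kappa_i.
\end{aligned}
$$
Sum over the $W/g^{i+1}$ blocks $b$, divide by $W$, and use (11). This gives
$$h_{i+1}\le h_i-\Big(1-\frac1g\Big)\frac{\kappa_i}{g^i}+\frac\alpha{\gamma-1}.$$
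Summing over $i<k$ proves (10). $\blacksquare$

A weakly $(\alpha,\beta)$-competitive protocol has $\kappa_i\ge g^i/\beta$ for all $i\le k$. On $\mathcal N(k,g,\gamma)$, it must therefore satisfy
$$\frac{k+1-k/g}{\beta}\le1+\frac{k\alpha}{\gamma-1}.\tag{12}$$

### B. Matching Linear Protocols

We build protocols from pieces that achieve omniscience on part of the source, as in [1] and [6]. A *stage* consists of nonnegative rational vectors $(x,a)$ satisfying the cut constraints in (2), together with a set $\mathcal A$ containing $\ell x_e$ symbols of each message $X_e$. Its *cost* is $\sum_ja_j$. We use finitely many stages, and choose $\ell$ so that all $\ell x_e$ and $\ell a_j$ are integers.

**Lemma 5.** *Given stages with symbol sets $\mathcal A_1,\mathcal A_2,\dots$ and costs $s_1,s_2,\dots$, there is a linear on-demand protocol with the following property. By the end of stage $i$, it has transmitted at most $s_1+\dots+s_i$ packets and has delivered at least*
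$$\frac{|\mathcal A_1\cup\dots\cup\mathcal A_i|}{\ell}-(s_1+\dots+s_i)$$
*packets of key.*

*Proof.* Regard the symbols in $\mathcal A_i'=\mathcal A_i\setminus\bigcup_{j<i}\mathcal A_j$ as the messages of a new network. The cut constraints of stage $i$ show that this network has $\mathsf M^\star\le\ell s_i$. By Theorem 1(1), at most $\ell s_i$ linear transmissions reveal $\mathcal A'_i$ to every client.

Extend a basis of these transmissions to a basis of all linear forms on $\mathcal A_i'$, and append the added forms to the key. There are at least $|\mathcal A_i'|-\ell s_i$ of them. The sets $\mathcal A_i'$ are disjoint, so all key symbols are jointly uniform and independent of the complete transcript. $\blacksquare$

Fix $0<\varepsilon\le1/5$, and call a demand *cheap* if $\mathsf R(\tau)\le\varepsilon\tau$. By Lemma 3, the cheap demands are $1,\dots,\sigma$ for some $\sigma\ge0$. We handle them by doubling, as in online bidding [12].

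**Lemma 6.** *There is a sequence of stages, called the opening, with the following properties.*

1. *For each cheap $\tau$, some initial part of the opening costs at most $4\mathsf R(\tau)$ and delivers at least $(1-2\varepsilon)\tau$ packets.*
2. *The whole opening has cost $R_0\le3\varepsilon\sigma$ and delivers at least $(1-2\varepsilon)\sigma$ packets.*

*For each demand $\tau^+$, there is also a sequence of $\tau^+$ stages, called the ramp to $\tau^+$, each of cost $\mathsf R(\tau^+)/\tau^+$. After $\tau$ of these stages, the delivered key has length at least $\tau$ if the ramp is run alone, and at least $\tau-R_0$ if it follows the opening.*

*Proof.* Group the cheap demands by the interval $[2^p,2^{p+1})$, $p\in\mathbb Z$, that contains $\mathsf R(\tau)$. Those with $\mathsf R(\tau)=0$ form a separate first group. For each nonempty group, in increasing order, use one stage given by a rational optimal solution of (2) for the group's largest demand.

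If $\mathsf R(\tau)=0$, the first stage delivers at least $\tau$ packets at no cost. Otherwise, let $\mathsf R(\tau)\in[2^p,2^{p+1})$. The stage of this group costs less than $2^{p+1}\le2\mathsf R(\tau)$, and so do all earlier stages together. By Lemma 5, the key length after this stage is at least
$$\tau-2\mathsf R(\tau)\ge(1-2\varepsilon)\tau.$$
This proves the first property. The last stage costs exactly $\mathsf R(\sigma)$, so $R_0\le3\mathsf R(\sigma)$, and the second property follows. If $\sigma=0$, the opening is empty.

For the ramp, take a rational optimal solution $(x,a)$ for $\tau^+$, and use $(x/\tau^+,a/\tau^+)$ in each stage. Since $x_e\le1$, the symbol sets of these stages can be chosen pairwise disjoint. Lemma 5 gives both claims. $\blacksquare$

**Lemma 7.** *For every network with at most $n$ clients, linear protocols with the following guarantees exist, for suitable $\ell$.*

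1. *For $1<\beta<2$, there is a $\big(3\beta n/(\beta-1),\ \beta\big)$-competitive protocol.*
2. *For each integer $k\ge2$, there is a $\big(10\lceil n^{1/k}\rceil/k,\ k\big)$-competitive protocol.*

*Proof.* For the first claim, take $\varepsilon=(\beta-1)/(3\beta)$. Run the opening and then the ramp to $N$. Lemma 6(1) covers the cheap demands. For $\tau>\sigma$, stop after $\tau$ stages of the ramp. The key length is at least $\tau-3\varepsilon\sigma\ge\tau/\beta$. By Lemma 3, the cost is at most
$$3\varepsilon\sigma+(n-2)\tau\le n\tau<n\,\mathsf R(\tau)/\varepsilon.$$

For the second claim, take $\varepsilon=1/5$ and $\lambda=\lceil n^{1/k}\rceil\ge2$. Define the *class* of a demand $\tau>\sigma$ to be the least $i\ge1$ with $\mathsf R(\tau)\le\lambda^i\tau$. By Lemma 3, the class is at most $k$ and is nondecreasing in $\tau$. A demand of class $i$ satisfies
$$\lambda^{i-1}\tau/5<\mathsf R(\tau)\le\lambda^i\tau.\tag{13}$$

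Cut every message into $k$ equal portions. This gives $k$ independent copies of the network, and a packet of one copy counts as $1/k$ of an original packet. On-demand protocols for the copies can be interleaved, with key symbols listed in order of delivery. We use the following schedule.

- Run the opening on copies $1$ and $2$, advancing both one stage at a time.
- Then, for each nonempty class $i$ in increasing order, run on copy $i$ the ramp to the largest demand of that class.

For a cheap demand $\tau$, the two openings deliver at least $(2/k)(3\tau/5)\ge\tau/k$ packets at cost at most $8\mathsf R(\tau)/k$.

For a demand $\tau$ of class $i$, stop after $\tau$ stages of the ramp on copy $i$. If $i\ge3$, this copy has delivered at least $\tau/k$ packets. If $i\in\{1,2\}$, it has delivered at least $(\tau-R_0)/k$. The other of these two copies has delivered at least $3\sigma/(5k)\ge R_0/k$, which makes up the difference.

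All demands of earlier classes are smaller than $\tau$, and $2R_0\le2\tau$. By (13), the cost so far is at most
$$\frac\tau k\Big(2+\sum_{j=1}^i\lambda^j\Big)\le\frac{2\lambda^i\tau}k\le\frac{10\lambda}k\,\mathsf R(\tau).\qquad\blacksquare$$

### C. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Let $k=\lfloor\beta\rfloor$. The upper bound is Lemma 7(1) if $k=1$, and Lemma 7(2) otherwise.

For the lower bound, put
$$g=\Big\lceil\frac{2k}{k+1-\beta}\Big\rceil,\qquad\gamma=\Big\lfloor\frac{(n/3)^{1/k}}g\Big\rfloor.$$
For large $n$ we have $\gamma\ge2$, and $\mathcal N(k,g,\gamma)$ has at most $n$ clients. Since $k/g\le(k+1-\beta)/2$, inequality (12) gives
$$\alpha\ge\frac{(k+1-\beta)(\gamma-1)}{2\beta k}=\Omega(n^{1/k}).\qquad\blacksquare$$

*Proof of Theorem 5.* Put $\Lambda=\ln n/\ln(\alpha\ln n)$, which tends to infinity.

For the upper bound, fix $\delta>0$ and let $k=\lceil(1+\delta)\Lambda\rceil$. For large $n$,
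$$10\lceil n^{1/k}\rceil\le20(\alpha\ln n)^{1/(1+\delta)}\le\frac{\alpha\ln n}{\ln(\alpha\ln n)}\le\alpha k.$$
Lemma 7(2) then gives $\beta^\star(n,\alpha)\le k$.

For the lower bound, fix an integer $g\ge2$, and let $k=\lfloor(1-1/g)\Lambda\rfloor$ and $\gamma=\lceil gk\alpha\rceil+2$. For large $n$ we have $g\gamma\le2g^2\alpha\ln n$, and hence
$$\ln\big(3(g\gamma)^k\big)\le\big(1-1/g+o(1)\big)\ln n<\ln n.$$
Thus $\mathcal N(k,g,\gamma)$ has at most $n$ clients. The right side of (12) is less than $1+1/g$, so
$$\beta^\star(n,\alpha)\ge\frac{g-1}{g+1}\,k.$$
Letting $\delta\to0$ and $g\to\infty$ completes the proof. $\blacksquare$

**Remark 1.** Theorem 5 fails without packet splitting. Let $\alpha\ge1$, and take $k=1$ and $\gamma=\lceil g\alpha\rceil+2$. The network has at most $3\alpha g^2$ clients and can generate $g$ keys. If a protocol delivers one whole key by time $\alpha\mathsf S_{\rm L}^{(1)}$, then (10) gives
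$$\kappa(\infty)\le1+\frac{g\alpha}{\gamma-1}<2,$$
so it never delivers a second. When $\ell=1$, the function $\kappa$ is integer-valued, and weak $(\alpha,\beta)$-competitiveness therefore forces $\beta\ge g$. For $n\ge12\alpha$, the worst-case loss with $\ell=1$ is thus at least $\lfloor\sqrt{n/(3\alpha)}\rfloor$.

## V. Concluding Remarks

The optimal protocols for different numbers of keys cannot in general be merged. If no key may be lost, a demand that one transmission would meet can require order $n^2$ transmissions, and an overhead of order $n^2$ always suffices. With packet splitting and a fixed loss $\beta>1$, the worst-case overhead has exponent exactly $1/\lfloor\beta\rfloor$. Removing the overhead altogether costs a factor $(1+o(1))\ln n/\ln\ln n$ in keys. Nonlinear coding and interaction improve none of these worst-case estimates.

Our results concern the worst network of a given size, and we have not characterized the functions $\kappa$ that a given network can attain. The leading constant for $\beta=1$, which lies between $1/16$ and $1$, also remains open, as does the full tradeoff without packet splitting.

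## References

[1] T. A. Courtade and T. R. Halford, "Coded cooperative data exchange for a secret key," arXiv:1407.0333, 2014; *IEEE Trans. Inf. Theory*, vol. 62, no. 7, pp. 3785–3795, 2016. Statement numbers refer to the July 2014 arXiv version.

[2] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, pp. 3047–3061, 2004.

[3] S. El Rouayheb, A. Sprintson, and P. Sadeghi, "On coding for cooperative data exchange," in *Proc. IEEE Information Theory Workshop*, 2010.

[4] T. A. Courtade and R. D. Wesel, "Coded cooperative data exchange in multihop networks," *IEEE Trans. Inf. Theory*, vol. 60, no. 2, pp. 1136–1158, 2014.

[5] C. Chan, M. Mukherjee, N. Kashyap, and Q. Zhou, "Secret key agreement under discussion rate constraints," arXiv:1701.05008, 2017.

[6] C. Chan, "Secret key agreement for hypergraphical sources with limited total discussion," arXiv:1910.01894, 2019.

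[7] C. Chan, N. Kashyap, P. K. Vippathalla, and Q. Zhou, "One-shot perfect secret key agreement for finite linear sources," arXiv:1901.05817, 2019.

[8] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, vol. 37, no. 2, pp. 269–275, 1991.

[9] C. Chan, A. Al-Bashabsheh, Q. Zhou, N. Ding, T. Liu, and A. Sprintson, "Successive omniscience," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[10] N. Ding, P. Sadeghi, and T. Rakotoarivelo, "Part II: A practical approach for successive omniscience," arXiv:1912.11814, 2019.

[11] C. Chan, A. Al-Bashabsheh, and Q. Zhou, "Incremental and decremental secret key agreement," arXiv:1605.01861, 2016.

[12] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, no. 4, pp. 455–478, 2008.

[13] W. Whiteley, "A matroid on hypergraphs, with applications in scene analysis and geometry," *Discrete Comput. Geom.*, vol. 4, pp. 75–95, 1989.

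[14] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, no. 5, pp. 782–795, 2003.
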